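\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\renewcommand{\div}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\calU}{\mathcal U}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\Gi}{\Gamma_{\mathrm{in}}}
\newcommand{\Gw}{\Gamma_{\mathrm{w}}}
\newcommand{\Go}{\Gamma_{\mathrm{out}}}
\newcommand{\gi}{\gamma_{\mathrm{in}}}
\newcommand{\n}{\mathrm n}
\newcommand{\dd}{\,\mathrm d}

\title{High-frequency resistance of boundary controlled Oseen flows}
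\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We determine, up to multiplicative constants, all laws by which an Oseen flow in a bounded Lipschitz domain of dimension two or three can dissipate energy at high frequencies. The boundary consists of an inlet, a no-slip wall and a do-nothing outlet with Lipschitz interfaces, and the outlet touches the wall but not the inlet. The convection field is bounded, solenoidal and tangential. The inflow oscillates with a fixed profile that is not purely tangential. A function $F$ of the frequency occurs if, and only if, $C^{-1}\lambda^{1/2}\le F(\lambda\omega)/F(\omega)\le C\lambda^{\gamma}$ for all $\lambda,\omega\ge1$, with some $\gamma<3/4$ in the plane and some $\gamma<1$ in space. Consequently, the least number of time derivatives of the inflow that guarantees a weak solution of finite enstrophy in all such domains is $3/8$ in the plane and $1/2$ in space.
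\end{abstract}
\maketitle

\section{Introduction}
The purpose of this article is to find out how rough the inflow of an Oseen flow may be before the dissipation term in its energy balance becomes infinite. Our starting point is the port-Hamiltonian treatment by {\sc Reis} and {\sc Schaller} \cite{RS} of the system
\begin{equation}\label{eq:oseen}
\begin{gathered}
\rho\dot v=\div(\mu\nabla v-PI)+\rho(b\cdot\nabla)v,\qquad \div v=0\quad\text{in }\Omega,\\
v=u_v\ \text{ on }\Gi,\qquad v=0\ \text{ on }\Gw,\qquad(\mu\nabla v-PI)\n=u_\sigma\ \text{ on }\Go
\end{gathered}
\end{equation}
on a Lipschitz domain $\Omega\subset\R^d$ with outward normal $\n$. Here $\mu,\rho>0$, and $b\in L^\infty(\Omega;\R^d)$ has zero divergence and zero normal trace. Energy is lost through the enstrophy $\mu\|\nabla v\|^2_{L^2}$, and the existence statement in \cite{RS} asks for inputs with two weak time derivatives. How many derivatives finite enstrophy requires is decided by the \emph{resistance} $R_u(\omega)$, the enstrophy of the time-harmonic response to $u_v=e^{i\omega t}u$, $u_\sigma=0$.

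Time-dependent velocity data on the whole boundary of a smooth domain are treated in \cite{FGH,Ra}. For smooth walls the resistance is governed by the Stokes layer and grows like $\omega^{1/2}$. In the theory of porous media this is the law of {\sc Johnson}, {\sc Koplik} and {\sc Dashen} \cite{JKD}; see \cite{LBF} for higher-order terms, and \cite{To} for the related exponent $1/4$ in pressure estimates for the Stokes resolvent. Asymptotic and numerical studies find corrections of lower order for walls with wedges \cite{AA,CSGL}, and other power laws for fractal walls \cite{Po}. Our main tool, the mixed problem for the Laplacian on Lipschitz domains, is studied in \cite{Gr,Br,OB,TOB}. We know of no earlier two-sided estimate of the resistance for general Lipschitz geometries, and of no description of the laws that occur.

We provide both, for the geometries of Definition~\ref{def:geo} and profiles with $u\cdot\n\ne0$. Theorem~\ref{thm:formula} states that, in every dimension $d\ge2$,
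\[
R_u(\omega)\asymp\int_\Omega|\nabla\Phi|^2\min\Big\{\omega,\frac{\sqrt\omega}{\dist(\xi,\Lambda)}\Big\}\dd\xi,\qquad\omega\ge1,
\]
where $\nabla\Phi$ is the potential flow driven by $u$, and $\Lambda$ is the rim along which wall and outlet meet. Theorem~\ref{thm:main} lists all functions that arise in this way for $d=2,3$. In particular, the power $\omega^\gamma$ occurs exactly for $\frac12\le\gamma<\frac34$ in the plane, and exactly for $\frac12\le\gamma<1$ in space. Each law in space is realized by a circular cylinder with one almost flat end that contains the outlet. Corollary~\ref{cor:time} gives the resulting optimal time regularity.

Section~\ref{sec:formal} explains these exponents by a formal computation, which the proofs do not use. Section~\ref{sec:formula} proves the two-sided estimate. Section~\ref{sec:examples} constructs the geometries and draws the consequences for \eqref{eq:oseen}.

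We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $s_+=\max\{s,0\}$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. For $S\subset\Gamma=\partial\Omega$ we put $\Omega_r(S)=\{\xi\in\Omega:\dist(\xi,S)<r\}$. Data are real, and spaces are complexified when a frequency appears.

\section{Formal derivation of the resistance: Oscillating flow in a tube}\label{sec:formal}
At a high frequency $\omega$, the velocity in a tube should be close to the potential flow $\nabla\Phi$, except in a layer of thickness $\ell\sim\omega^{-1/2}$ across which it drops to zero at the wall. This suggests
\[
R_u(\omega)\sim\frac1\ell\int_{\Gw}|\nabla\Phi|^2 .
\]
For a straight tube with open ends the integral is finite, and the square root law results. If wall and outlet meet at an interior angle $\Theta$, then $|\nabla\Phi|\sim\dist(\cdot,\Lambda)^{\pi/(2\Theta)-1}$, and the integral diverges for $\Theta\ge\pi$. Cutting it off at distance $\ell$ from the rim gives $\omega^{1/2}\log\omega$ for $\Theta=\pi$, and $\omega^{1-\pi/(2\Theta)}$ for $\pi<\Theta<2\pi$. Edges therefore produce only exponents below $3/4$.

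In space there is a second mechanism. If part of the outlet is a strip of width $\delta$, the potential at distance $\delta$ from it is still of order $1/\log(1/\delta)$, as for a thin wire in electrostatics. Next to a straight rim in a flat plate it is only of order $\sqrt\delta$. We will attach strips to strips on all scales, and adjust their widths until the resistance has the prescribed size on each scale.

\section{The resistance of a Lipschitz geometry}\label{sec:formula}
\subsection{Assumptions on the domain}
\begin{defn}[Admissible geometry]\label{def:geo}
We call $(\Omega,\Gi,\Gw,\Go)$ \emph{admissible} if the following holds.
\begin{itemize}
\item $\Omega\subset\R^d$, $d\ge2$, is a bounded connected Lipschitz domain.
\item $\Gi,\Gw,\Go\subset\Gamma$ are non-empty, relatively open and disjoint.
\item Near each remaining point of $\Gamma$ there are Cartesian coordinates and Lipschitz functions $h,g$ such that $\Omega$ is given by $\xi_d>h(\xi')$, where $\xi'=(\xi_1,\dots,\xi_{d-1})$, and two of the boundary parts are given by $\xi_{d-1}\gtrless g(\xi_1,\dots,\xi_{d-2})$. For $d=2$, $g$ is a constant.
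\item $\overline{\Gi}\cap\overline{\Go}=\emptyset$, and the \emph{rim} $\Lambda=\overline{\Gw}\cap\overline{\Go}$ is non-empty.
\end{itemize}
\end{defn}
This is the setting of \cite{RS}, with the Lipschitz property of the boundary parts taken in the restrictive graph sense. We have added $\Lambda\ne\emptyset$, which is automatic if $\Gamma$ is connected.

Let $L$ bound the Lipschitz constants of a finite atlas. For $x\in\Gamma$ and small $r$ we use, in local coordinates, the boxes
\[
T(x,r)=\{\xi:\ |\xi'-x'|<r,\ h(\xi')<\xi_d<x_d+10(1+L)r\}.
\]
They satisfy $\Omega\cap B(x,r)\subset T(x,r)\subset B(x,Cr)$ and are star-shaped with respect to a ball of radius $r$. Fix $r_0$ so small that the boxes $T(x,4r_0)$ are defined, and stay away from the inlet if $x\in\Lambda$.

Let $S\in\{\Gw,\Go\}$, $x\in\overline S$ and $r\le4r_0$. By admissibility there is $y\in S$ with
\begin{equation}\label{eq:cork}
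B(y,c_0r)\subset B(x,r),\qquad\Gamma\cap B(y,c_0r)\subset S,
\end{equation}
where $c_0>0$ depends only on the geometry. Hence functions $\varphi\in H^1(\Omega)$ that vanish on $S$ obey the Sobolev--Poincar\'e inequality
\begin{equation}\label{eq:poinc}
\|\varphi\|^2_{L^2(T(x,r))}\le Cr\|\nabla\varphi\|^2_{L^q(T(x,r))}\le Cr^2\|\nabla\varphi\|^2_{L^2(T(x,r))},\qquad q=\tfrac{2d}{d+1}.
\end{equation}

\subsection{Spaces and potential flow}
Let $V$ be the space of solenoidal fields in $H^1(\Omega;\R^d)$ that vanish on $\Gw$, normed by $\|\nabla v\|$. Let $\calU$ be the space of fields on $\Gi$ whose extension by zero lies in $H^{1/2}(\Gamma;\R^d)$. The trace $\gi:V\to\calU$ is onto \cite[Sec.~4.2]{RS}, and we denote its kernel by $V_0$. The form
\[
a(v,\zeta)=\mu\langle\nabla v,\nabla\zeta\rangle-\rho\langle(b\cdot\nabla)v,\zeta\rangle
\]
is bounded on $V$, and $\Re a(v,v)=\mu\|\nabla v\|^2$ by \cite[Lem.~4.2]{RS}. We work with the weak formulation and need no further results from \cite{RS}.

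\begin{defn}[Resistance]
For $u\in\calU$ and $\omega\in\R$ let $v_\omega\in V$ be the solution, given by the Lax--Milgram lemma, of
\begin{equation}\label{eq:freq}
\gi v_\omega=u,\qquad i\omega\rho\langle v_\omega,\zeta\rangle+a(v_\omega,\zeta)=0\quad\forall\,\zeta\in V_0.
\end{equation}
The \emph{resistance} is the even function $R_u(\omega)=\mu\|\nabla v_\omega\|^2$.
\end{defn}

Let $H^1_{\mathrm{out}}$ consist of the functions in $H^1(\Omega)$ that vanish on $\Go$. The \emph{potential} $\Phi\in H^1_{\mathrm{out}}$ of $u$ is defined by
\[
\langle\nabla\Phi,\nabla\varphi\rangle=\int_{\Gi}(u\cdot\n)\,\varphi\qquad\forall\,\varphi\in H^1_{\mathrm{out}}.
\]
It is harmonic. It is non-constant if $u\cdot\n\neq0$, and positive if in addition $u\cdot\n\ge0$. The divergence theorem gives
\begin{equation}\label{eq:orth}
\nabla\Phi\perp V_0,\qquad v-\nabla\Phi\perp\nabla H^1_{\mathrm{out}}\quad\text{for }v\in V\text{ with }\gi v=u.
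\end{equation}
We compare the three quantities
\begin{align*}
E(r)&=\int_{\Omega_r(\Lambda)}|\nabla\Phi|^2,\\
W(\ell)&=\int_\Omega|\nabla\Phi|^2\min\Big\{1,\frac{\ell}{\dist(\xi,\Lambda)}\Big\}\dd\xi=\ell\int_\ell^\infty\frac{E(r)}{r^2}\dd r,\\
K(\ell)&=\min\big\{\|v-\nabla\Phi\|^2+\ell^2\|\nabla v\|^2:\ v\in V,\ \gi v=u\big\}.
\end{align*}
The last one is a squared $K$-functional in the sense of real interpolation. We denote its minimizer by $v^\ell$. Note that $E\le W$ and that $W(\ell)/\ell$ is non-increasing.

Caccioppoli's inequality and \eqref{eq:poinc} yield
\begin{equation}\label{eq:RH}
\int_{\Omega\cap B(x,r)}|\nabla\Phi|^2\le\frac Cr\|\nabla\Phi\|^2_{L^q(T(x,2r))},\qquad x\in\Lambda,\ r\le r_0.
\end{equation}

\subsection{Two-sided estimate of the resistance}
The first lemma uses hole filling \cite{Wi} and, in the plane, a differential inequality of Carleman type.

\begin{lem}\label{lem:decay}
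There are $C>0$ and $\beta\in(0,1)$, depending only on the geometry and with $\beta>\frac12$ if $d=2$, such that
\[
E(\theta r)\le C\theta^\beta E(r),\qquad W(\theta r)\le C\theta^\beta W(r)\qquad\forall\,\theta,r\in(0,1].
\]
\end{lem}
\begin{proof}
The second estimate follows from the first, since
\[
W(\theta r)=\theta r\int_{\theta r}^rE(s)s^{-2}\dd s+\theta W(r).
\]
It suffices to prove the first one for small $r$.

\emph{Step 1: Arbitrary dimension.} The set $T(x,2r)\cap\Omega_{\theta r}(\Lambda)$ has measure at most $C\theta r^d$. Split the norm in \eqref{eq:RH} along this set, apply H\"older's inequality, and sum over a maximal $r/2$-separated subset of $\Lambda$. This gives
\[
E(r/2)\le C\theta^{1/d}E(\theta r)+C\big(E(Cr)-E(\theta r)\big).
\]
For a fixed small $\theta$ we obtain $E(\theta r)\le\frac{2C}{2C+1}E(Cr)$, and iteration proves the claim.

\emph{Step 2: The plane.} Here $\Lambda$ is finite. For $x\in\Lambda$ put $E_x(r)=\int_{\Omega\cap B(x,r)}|\nabla\Phi|^2$. Let $\Psi$ be the harmonic conjugate of $\Phi$ in $T(x,r_0)$. It is constant on the wall, and we normalize it to vanish there. For almost every $r<r_0$,
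\[
E_x(r)=\int_{\Omega\cap\partial B(x,r)}\Phi\,\partial_r\Phi=\sum_A\int_A\Phi\,\partial_s\Psi,
\]
where $A$ runs through the arcs of $\Omega\cap\partial B(x,r)$ and $s$ is arc length. Each arc has length at most $\Theta r$, where $\Theta=\pi+2\arctan L<2\pi$.

If $A$ has an end on the outlet, then $\|\Phi\|_{L^2(A)}\le\frac{2\Theta r}\pi\|\partial_s\Phi\|_{L^2(A)}$. Otherwise $\Psi$ vanishes at both ends, so we may integrate by parts and use the same inequality for $\Psi$. In both cases $\int_A\Phi\,\partial_s\Psi\le\frac{\Theta r}\pi\int_A|\nabla\Phi|^2$. Thus $E_x\le\frac{\Theta r}{\pi}E_x'$, and $r^{-\pi/\Theta}E_x(r)$ is non-decreasing. Since $\pi/\Theta>\frac12$, the claim follows.
\end{proof}

\begin{lem}\label{lem:upper}
For $0<\ell\le1$ we have $K(\ell)\le C\big(W(\ell)+\ell\|u\|_\calU^2\big)$, with $C$ independent of $u$.
\end{lem}
\begin{proof}
Write $\widetilde W(\ell)=W(\ell)+\ell\|u\|^2_\calU$. Choose $U\in V$ with $\gi U=u$ and $\|U\|_{H^1}\le C\|u\|_\calU$, and put $z=\nabla\Phi-U$. We may assume that $\ell$ is small, since otherwise $U$ is a suitable competitor.

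\emph{Step 1:} We show that
\begin{equation}\label{eq:strip}
\int_{\Omega_{3\ell}(\Gamma)}|z|^2+\ell^2\int_{\Omega\setminus\Omega_\ell(\Gamma)}|\nabla z|^2\le C\widetilde W(\ell).
\end{equation}
Let $x\in\Gamma\setminus\Lambda$ and $r=c\dist(x,\Lambda)$ with small $c$. On the bottom of $T(x,4r)$ the function $\Phi$ has either zero Dirichlet data, or the Neumann data $u\cdot\n$, extended by zero. We use the estimates of {\sc Jerison} and {\sc Kenig} \cite{JK} in the local form of \cite[Lems.~4.4 and 4.5]{OB}. They bound the squared $L^2(\Gamma\cap B(x,r))$-norm of the nontangential maximal function of $\nabla\Phi$, truncated at height $r$, by a constant times the bracket in the next display. Hence, for $s>0$,
\[
\int_{\Omega_s(\Gamma)\cap B(x,r/2)}|\nabla\Phi|^2\le Cs\Big(\frac1r\int_{T(x,4r)}|\nabla\Phi|^2+\int_{\Gi\cap\partial T(x,4r)}|u|^2\Big).
\]
Take a Whitney covering of $\Gamma\setminus\Lambda$ by balls $B(x,r/4)$, and sum over those with $r\ge4s$. The part of $\Omega_s(\Gamma)$ left over lies in $\Omega_{Cs}(\Lambda)$. Therefore $\int_{\Omega_s(\Gamma)}|\nabla\Phi|^2\le C\widetilde W(s)$ for all $s>0$. Interior estimates for harmonic functions now give
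\[
\ell^2\int_{\Omega\setminus\Omega_\ell(\Gamma)}|\nabla^2\Phi|^2\le C\sum_{j\ge0}4^{-j}\widetilde W(2^{j+2}\ell)\le C\widetilde W(\ell).
\]
Since $\int_{\Omega_{3\ell}(\Gamma)}|U|^2\le C\ell\|U\|_{H^1}^2$, we obtain \eqref{eq:strip}.

\emph{Step 2:} We construct a competitor. Let $(x_j)$ be a maximal $\ell$-separated subset of $\Gamma$. Choose Lipschitz functions $\chi_j\ge0$ with support in $B(x_j,3\ell)$ and $|\nabla\chi_j|\le C/\ell$, such that $\chi=\sum_j\chi_j\le1$, with equality on $\Omega_\ell(\Gamma)$. We claim that there are $w_j\in H^1(\Omega;\R^d)$ that vanish outside $T(x_j,4\ell)$ and on $\Gi\cup\Gw$, with
\[
\div w_j=z\cdot\nabla\chi_j,\qquad\|w_j\|+\ell\|\nabla w_j\|\le C\|z\|_{L^2(\Omega\cap B(x_j,3\ell))}.
\]
If $B(x_j,3\ell)$ misses $\Go$, then $z\cdot\nabla\chi_j$ has mean zero by \eqref{eq:orth}. We can then apply Bogovski\u\i's right inverse of the divergence on $T(x_j,4\ell)$. It maps mean-free $L^2$-functions to $H^1_0$, with a gradient bound that is uniform over our star-shaped boxes \cite[Lem.~III.3.1]{Ga}.

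Otherwise \eqref{eq:cork} provides a ball $B(y,c_0\ell)\subset B(x_j,4\ell)$ that meets $\Gamma$ only in $\Go$. A bump field of height one on this ball, pointing in the direction $-\xi_d$, has flux of order $\ell^{d-1}$ through $\Gamma$. We subtract a multiple of its divergence to remove the mean, and proceed as before. The multiple is at most $C\ell^{1-d/2}\|z\cdot\nabla\chi_j\|$, so the estimate persists.

The field $v=U+(1-\chi)z+\sum_jw_j$ lies in $V$ and has $\gi v=u$. Moreover, $v-\nabla\Phi=-\chi z+\sum_jw_j$. The boxes have bounded overlap, so \eqref{eq:strip} proves the lemma.
\end{proof}

\begin{lem}\label{lem:lower}
If $u\cdot\n\ne0$, then $K(\ell)\asymp W(\ell)$ for $0<\ell\le1$, with constants depending on $u$.
\end{lem}
\begin{proof}
By unique continuation, $E(r)>0$ for all $r>0$. In particular $W(\ell)\ge c\ell$, and Lemma~\ref{lem:upper} gives $K\le CW$. For the converse we may assume $\ell\le r_0/2$. By \eqref{eq:poinc}, every $v\in V$ satisfies $\int_{\Omega_\ell(\Gw)}|v|^2\le C\ell^2\|\nabla v\|^2$. Therefore
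\begin{equation}\label{eq:wall}
\int_{\Omega_\ell(\Gw)}|\nabla\Phi|^2\le CK(\ell).
\end{equation}

\emph{Step 1:} Let $\varepsilon>0$. For $x\in\Lambda$ and $0<\ell\le r\le r_0$ choose $y\in\Gw$ as in \eqref{eq:cork}. We show that
\begin{equation}\label{eq:ehrling}
\int_{\Omega\cap B(x,r)}|\nabla\Phi|^2\le\varepsilon\int_{T(x,2r)}|\nabla\Phi|^2+C_\varepsilon\frac r\ell\int_{\Omega_\ell(\Gw)\cap B(y,c_0r/2)}|\nabla\Phi|^2 .
\end{equation}
Suppose that no such $C_\varepsilon$ exists, and rescale a sequence of counterexamples to $x=0$, $r=1$. We obtain boxes $T_n$ over uniformly Lipschitz graphs, points $y_n$, numbers $\ell_n\le1$, and harmonic functions $\Phi_n$ with
\[
\int_{T_n\cap B(0,1)}|\nabla\Phi_n|^2=1,\qquad\int_{T_n}|\nabla\Phi_n|^2\le\frac1\varepsilon,\qquad\frac1{\ell_n}\int_{\Sigma_n}|\nabla\Phi_n|^2\to0 .
\]
Here $\Sigma_n$ is the part of $T_n\cap B(y_n,c_0/2)$ within distance $\ell_n$ of the graph, so that $|\Sigma_n|\le C\ell_n$. Along a subsequence the graphs converge uniformly, $y_n\to y$, and $1_{T_n}\nabla\Phi_n$ converges weakly in $L^2(\R^d)$ to some $Z$. This field is harmonic in the limit box $T$, where the convergence is locally uniform, and it vanishes below the limit graph.

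Let $\chi_n$ be a cutoff with $|\nabla\chi_n|\le C/\ell_n$ that vanishes below and near the graph, and equals one above it at distances at least $\ell_n$. On $B(y,c_0/4)$ the fields $\chi_n\nabla\Phi_n$ also converge weakly to $Z$. There, their divergence and curl are bounded in $L^1$ by
\[
\frac C{\ell_n}\int_{\Sigma_n}|\nabla\Phi_n|\le C\Big(\frac1{\ell_n}\int_{\Sigma_n}|\nabla\Phi_n|^2\Big)^{1/2}\to0 .
\]
So $Z$ is harmonic in this whole ball and vanishes on an open subset of it. By analyticity, $Z=0$ in the ball and then in $T$. Thus $1_{T_n}\nabla\Phi_n$ tends to zero in measure and is bounded in $L^2$. It therefore tends to zero in $L^q$, which contradicts \eqref{eq:RH}.

\emph{Step 2:} Summing \eqref{eq:ehrling} over a maximal $r/2$-separated subset of $\Lambda$ gives
\[
E(r/2)\le C\varepsilon E(Cr)+C_\varepsilon\frac r\ell\int_{\Omega_\ell(\Gw)\cap\{c_0r/2\le\dist(\cdot,\Lambda)\le r\}}|\nabla\Phi|^2 .
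\]
Multiply by $\ell r^{-2}$ and integrate over $\ell<r<r_0$. Since $E(r_0/4)>0$, the left side becomes at least $cW(\ell)$. By Fubini's theorem and \eqref{eq:wall}, the right side becomes at most $C\varepsilon W(\ell)+C_\varepsilon K(\ell)$. A small $\varepsilon$ gives $W\le CK$.
\end{proof}

\begin{thm}[Resistance formula]\label{thm:formula}
Consider an admissible geometry in $\R^d$, $d\ge2$, and let $\beta$ be as in Lemma~\ref{lem:decay}.
\begin{enumerate}[(a)]
\item There is $C$ with $R_u(\omega)\le C(1+|\omega|)^{1-\beta/2}\|u\|_\calU^2$ for all $u\in\calU$ and $\omega\in\R$.
\item If $u\cdot\n\ne0$, then $R_u(\omega)\asymp\omega\,W(\omega^{-1/2})$ for $\omega\ge1$. The constants depend on the geometry and on $u,\mu,\rho,b$.
\end{enumerate}
\end{thm}
\begin{proof}
For $|\omega|\le1$, assertion (a) follows from the Lax--Milgram lemma. Let $\omega\ge1$ and $\ell=\omega^{-1/2}$.

\emph{Step 1: Upper bound.} By \eqref{eq:freq} and \eqref{eq:orth}, the field $\zeta=v_\omega-v^\ell\in V_0$ satisfies
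\[
i\omega\rho\|\zeta\|^2+a(\zeta,\zeta)=-i\omega\rho\langle v^\ell-\nabla\Phi,\zeta\rangle-a(v^\ell,\zeta).
\]
The left side has real part $\mu\|\nabla\zeta\|^2$, and $|a(\zeta,\zeta)|\le C\|\nabla\zeta\|^2$. Its modulus is therefore at least $c(\omega\|\zeta\|^2+\|\nabla\zeta\|^2)$. The Cauchy--Schwarz inequality gives $\|\nabla\zeta\|^2\le C\omega K(\ell)$, whence $R_u(\omega)\le C\omega K(\ell)$.

Lemma~\ref{lem:lower} now yields the upper bound in (b). Lemmas~\ref{lem:decay} and~\ref{lem:upper} yield (a), because $W(1)\le C\|u\|^2_\calU$.

\emph{Step 2: Lower bound.} Put $w=v_\omega-\nabla\Phi$, let $0<\theta\le1$, and test \eqref{eq:freq} with $\zeta=v_\omega-v^{\theta\ell}$. By \eqref{eq:orth}, $|\langle w,\zeta\rangle|\le C\ell^2\|\nabla v_\omega\|\|\nabla\zeta\|$. Since $w-\zeta=v^{\theta\ell}-\nabla\Phi$, we get
\[
\|w\|^2\le\|w\|K(\theta\ell)^{1/2}+C\ell^2\|\nabla v_\omega\|\Big(\|\nabla v_\omega\|+\frac{K(\theta\ell)^{1/2}}{\theta\ell}\Big).
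\]
As $v_\omega$ competes in the definition of $K(\ell)$, Young's inequality gives
\[
K(\ell)\le\|w\|^2+\ell^2\|\nabla v_\omega\|^2\le2K(\theta\ell)+C\theta^{-2}\ell^2R_u(\omega).
\]
By Lemmas~\ref{lem:decay} and~\ref{lem:lower} we can fix $\theta$ with $K(\theta\ell)\le K(\ell)/4$ for all $\ell\le1$. Then $R_u(\omega)\ge c\,\omega K(\ell)\ge c\,\omega W(\ell)$.
\end{proof}

\section{Geometries with prescribed resistance}\label{sec:examples}
Put $\gamma_2=\frac34$ and $\gamma_d=1$ for $d\ge3$. We consider functions $F:[1,\infty)\to(0,\infty)$ for which there are $C\ge1$ and $\gamma<\gamma_d$ with
\begin{equation}\label{eq:class}
C^{-1}\lambda^{1/2}\le\frac{F(\lambda\omega)}{F(\omega)}\le C\lambda^\gamma\qquad\forall\,\lambda,\omega\ge1 .
\end{equation}

\subsection{Reduction to a problem for the potential}
Let $F$ satisfy \eqref{eq:class}; necessarily $\gamma\ge\frac12$. Fix $\kappa$ with $2\gamma-1<\kappa<2\gamma_d-1$, and put $\kappa'=(1-\kappa)/2$. Thus $0<\kappa<1$, and $\kappa<\frac12$ if $d=2$.

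\begin{lem}\label{lem:target}
There is $J:\R\to(0,\infty)$ such that, for $s,t\ge0$,
\begin{equation}\label{eq:J}
e^{-\kappa't}\le\frac{J(s+t)}{J(s)}\le e^{\kappa t},\qquad1+\int_0^sJ\asymp e^{-s}F(e^{2s}).
\end{equation}
\end{lem}
\begin{proof}
Let $\Pi(s)=\sup_{0\le t\le s}e^{-t}F(e^{2t})$ for $s\ge0$, and $\Pi(s)=0$ for $s<0$. By \eqref{eq:class}, we have $\Pi(s)\asymp e^{-s}F(e^{2s})$ and $\Pi(s+t)\le Ce^{(2\gamma-1)t}\Pi(s)$ for $s,t\ge0$.

Let $J$ be the convolution of the positive measure $\mathrm d\Pi$ with $G(t)=\min\{e^{\kappa t},e^{-\kappa't}\}$. The first property is inherited from $G$. Since $\Pi$ is non-decreasing and $\kappa>2\gamma-1$, we also have $\int_{-\infty}^sJ=(G*\Pi)(s)\asymp\Pi(s)$ for $s\ge0$.
\end{proof}

By Theorem~\ref{thm:formula}(b), we obtain $R_u\asymp F$ as soon as the potential satisfies
\begin{equation}\label{eq:goal}
I(e^{-s})\asymp1+\int_0^sJ\quad(s\ge0),\qquad\text{where }I(\ell)=\frac{W(\ell)}\ell=\int_\ell^\infty\frac{E(r)}{r^2}\dd r .
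\end{equation}

\subsection{Construction in the plane}
We use a conformal map of Schwarz--Christoffel type.

\begin{prop}\label{prop:plane}
For $d=2$ there is an admissible geometry in which \eqref{eq:goal} holds for every $u\in\calU$ with $0\ne u\cdot\n\ge0$.
\end{prop}
\begin{proof}
The function $\sigma(s)=s-\log(J(s)/J(0))$ is Lipschitz on $[0,\infty)$, with $1-\kappa\le\sigma'\le1+\kappa'$. Let $s(\sigma)$ be its inverse, and define $p$ on $(0,1)$ by $p(e^{-\sigma})=1-s'(\sigma)$. Since $\kappa<\frac12$, we have $\|p\|_\infty<1$. On the half-disc $B_+=\{|z|<1,\ \Im z>0\}$ define $\Xi$ by
\[
\Xi'(z)=\exp\int_0^1\frac{p(t)}{t-iz}\dd t,\qquad\Xi(0)=0 .
\]
For $\Im z\ge0$ and $z\ne0$ we have $\int_0^1|\Im(t-iz)^{-1}|\dd t\le\frac\pi2$. Hence
\[
|\arg\Xi'|\le\tfrac\pi2\|p\|_\infty<\tfrac\pi2 .
\]
Since $|t-iz|\ge\max\{t,|z|\}$, the exponent differs from $\int_{|z|}^1p(t)t^{-1}\dd t$ by at most $2$. Consequently, for $|z|=e^{-\sigma}$,
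\[
|\Xi'(z)|\asymp e^{\sigma-s(\sigma)},\qquad|\Xi(z)|\asymp e^{-s(\sigma)}.
\]
The second relation follows by radial integration, using the bound on the argument.

That bound also shows that $\Xi$ is injective on $\overline{B_+}$ and maps $[-1,1]$ onto a Lipschitz graph. Away from $0$, the map extends conformally across $\partial B_+$. So $\Omega=\Xi(B_+)$ is a Lipschitz domain. Let $\Go=\Xi((0,1))$, let $\Gi$ be the image of the open middle third of the semicircle, and let $\Gw$ be the interior of the rest of the boundary. This geometry is admissible, with $\Lambda=\{\Xi(0),\Xi(1)\}$.

Separation of variables gives $\Phi\circ\Xi=\sum_{j\ge0}a_j\Im z^{j+1/2}$, and $a_0>0$ because $\Phi>0$. The Dirichlet integral of $\Phi\circ\Xi$ over $B_+\cap\{|z|<t\}$ is therefore comparable to $t$. Near $\Xi(1)$ the gradient of $\Phi$ is bounded, by reflection at the right angle. Conformal invariance of the Dirichlet integral gives $E(e^{-s})\asymp e^{-\sigma(s)}\asymp e^{-s}J(s)$, and \eqref{eq:goal} follows.
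\end{proof}

\subsection{Construction in space}
Let $Z=\{\xi_1^2+\xi_2^2<40^2,\ 0<\xi_3<40\}$, and take its top face as the inlet.

We use the De Giorgi--Nash--Moser theory for $\div A\nabla$ with measurable symmetric $A$ and $\|A-I\|_\infty\le\frac12$, see \cite[Chap.~4]{HL}. It provides interior H\"older estimates, Harnack's inequality, and local bounds for non-negative subsolutions by their $L^p$-means for every $p>0$. It also gives the following stability property.

Let $B\in H^1(O)$ be harmonic on a bounded open set $O$, and let $B^A\in B+H^1_0(O)$ solve $\div A\nabla B^A=0$. Then $\|\nabla(B^A-B)\|_{L^2(O)}\le2\|A-I\|_\infty\|\nabla B\|_{L^2(O)}$, and by equicontinuity
\begin{equation}\label{eq:stab}
B^A\to B\quad\text{locally uniformly in $O$ as }\|A-I\|_\infty\to0 .
\end{equation}

\begin{prop}\label{prop:space}
Let $d=3$, and let $u\in\calU$ be a profile on the top face of $Z$ with $0\ne u\cdot\n\ge0$. One can replace the bottom face of $Z$ by a graph of arbitrarily small Lipschitz constant, and choose an outlet in it, so that the geometry is admissible and \eqref{eq:goal} holds.
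\end{prop}
\begin{proof}
We construct geometries depending on small numbers $\delta,\eta>0$ and on a sequence $\tau\in[0,1]^{\mathbb N_0}$. In Steps 1--3 all constants are absolute. Later they may depend on $\delta$, $\eta$ and $u$.

\emph{Step 1: A family of geometries.} Fix $\nu\in(\kappa,1-\kappa')$. Let $1/(2\delta)$ be a large integer, and put
\[
N=\lceil\delta^{-\nu}\rceil,\qquad r=\delta/40,\qquad Q_0=[-10,10]^2 .
\]
We may assume $N\delta\le\frac1{10}$. Let $\st$ be the continuous staircase that vanishes on $(-\infty,0]$, equals $j\delta$ on $[j\delta-\frac\delta4,j\delta+\frac\delta4]$ for $j\in\mathbb N_0$, and has slope $2$ in between. Then $|\st(s)-s_+|\le\delta/4$. In the $(t,y)$-plane define
\begin{gather*}
g_0(t)=\st(1-|t|),\qquad w(y)=\st(1-\delta-|y|),\\
k_0(t,y)=(1-\delta)\sgn(t)\big(\min\{|t|,\,w(y),\,2-|t|\}\big)_+ .
\end{gather*}
The graph of $g_0$ is a step pyramid, and the map $(t,y)\mapsto(t-k_0,y)$ squeezes it to a thin strip. The points $c_j=(\frac12-j\delta,\frac12+j\delta)$, $1\le j\le N$, lie on this graph. Both $g_0$ and $k_0$ are constant on each square $c_j+rQ_0$.

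We call $Q_0$ the \emph{cell} of generation $0$. The \emph{children} of a cell $Q=c_Q+r^nQ_0$ of generation $n$ are the $N$ cells $c_Q+r^n(c_j+rQ_0)$. Let $\calQ_n$ be the set of cells of generation $n$. Their projections to the $t$-axis are disjoint. With $c_Q=(t_Q,y_Q)$ put
\[
g(t)=\sum_{n\ge0}\sum_{Q\in\calQ_n}r^ng_0\Big(\frac{t-t_Q}{r^n}\Big),\qquad
k_\tau=\sum_{n\ge0}\tau_n\sum_{Q\in\calQ_n}r^nk_0\Big(\frac{\cdot-c_Q}{r^n}\Big).
\]
In each sum, at most one term has non-zero gradient at almost every point. Hence $|g'|\le2$, $|\nabla k_\tau|\le3$ and $\partial_tk_\tau\le1-\delta$. Finally, let
\begin{gather*}
\psi(t,y)=\max\{y-g(t),\,|t|-20,\,-20-y\},\qquad D_0=\{\psi<0\},\\
k=k_\tau+\tfrac\delta4\big(1-|1-\psi|\big)_+ .
\end{gather*}
The set $D_0$ is a planar Lipschitz domain that does not depend on $\tau$, and $\partial_tk\le1-\delta/2$. The last term in $k$ vanishes on $D_0$. It creates a slight crease along the rim, in the spirit of \cite{Br}, which is needed in Step 6.

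Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,20]$ and $\chi=0$ on $[30,\infty)$. Set
\[
\Xi(\xi)=\xi+\chi(\xi_3)\,k(\xi_1,\xi_2)\,\mathbf e,\qquad\mathbf e=(-1,0,\eta).
\]
This map preserves the lines parallel to $\mathbf e$. For $\eta\ll\delta$ it is increasing on them with slope at least $\delta/4$, so it is bi-Lipschitz. It fixes the top and the lateral surface of $Z$. Let $\Omega=\Xi(Z)$ and $\Go=\Xi(D_0\times\{0\})$, and let the wall be the interior of the remaining boundary outside the inlet.

Since $(t,y)\mapsto(t-k,y)$ is bi-Lipschitz, the bottom of $\Omega$ is a graph $\xi_3=H(\xi_1,\xi_2)$ with $|\nabla H|\le C\eta/\delta$. By construction it is also a Lipschitz graph in the direction $\mathbf e$. The orthogonal projection of $\Go$ along $\mathbf e$ is an invertible linear image of $D_0$, hence a Lipschitz domain. So the geometry is admissible.

\emph{Step 2: The outlet inside a cell.} The vertical projection of the outlet is $D=X(D_0)$, where $X(t,y)=(t-k_\tau,y)$. The homeomorphism $X$ maps each cell onto a translate of it. Indeed, earlier generations are constant on the cell, and the others vanish near its boundary and at its centre.

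Fix $Q\in\calQ_n$, and translate and dilate so that $Q$ and $X(Q)$ both become $Q_0$. Then $D\supset Q_0\cap\{\xi_2<0\}$. The generations after the $n$-th change $g$ and $k_\tau$ by at most $2r=\delta/20$. We record two facts.
\begin{enumerate}[(i)]
\item If $\tau_n=0$, then $X(c_j)=c_j$, and $D$ contains a half-disc of radius $\frac14$ centred at $c_j-(0,\delta)$.

Indeed, in $Q_0$ the set $\{y<1-\delta-|t|\}$ lies below the graph of $g$. It misses the children, so $X$ fixes it.
\item If $\tau_n=1$, then the points $X(c_j)$ and the set $\overline D\cap Q_0\cap\{\xi_2>0\}$ lie in $\{|\xi_1|<3\delta\}$.

Indeed, $0<y\le g(t)$ implies $|t|<1$ and $|t|\le1-y+\frac3{10}\delta\le w(y)+\frac85\delta$. Hence $|t-k_0(t,y)|\le\frac{13}5\delta$.
\end{enumerate}

\emph{Step 3: From a cell to its children.} Define
\[
m_Q=\Phi\big(\Xi(c_Q,r^n)\big)>0\quad(Q\in\calQ_n),\qquad S_n=\sum_{Q\in\calQ_n}m_Q^2 .
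\]
We show that, if $\eta$ is small in terms of $\delta$, every child $Q'$ of $Q\in\calQ_n$ satisfies
\begin{equation}\label{eq:child}
m_{Q'}\le C\sqrt\delta\,m_Q\ \text{ if }\tau_n=0,\qquad m_{Q'}\ge\frac{c\,m_Q}{\log(1/\delta)}\ \text{ if }\tau_n=1,
\end{equation}
whatever the other entries of $\tau$ are.

Flatten and reflect by $\phi(\xi)=\Phi(\xi_1,\xi_2,|\xi_3|+H(\xi_1,\xi_2))$, and normalize $Q$ as in Step 2. Then $m_Q=\phi(0,0,1)$ and $m_{Q'}=\phi(X(c_j),r)$ for some $j$. In $(-10,10)^3$ the function $\phi$ solves $\div A\nabla\phi=0$ off $\overline D\times\{0\}$, where $\|A-I\|_\infty\le C\eta/\delta$. It is non-negative, continuous \cite[Thm.~3.1]{TOB}, and vanishes on $\overline D\times\{0\}$. It is thus a subsolution in the whole cube.

Harnack chains give $\phi\le Cm_Q|\xi_3|^{-C}$ on $[-9,9]^3$. So a small power of $\phi/m_Q$ has bounded integral there, and the local bound for subsolutions yields the Carleson estimate (compare \cite{DS})
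\begin{equation}\label{eq:carleson}
\phi\le Cm_Q\quad\text{on }[-8,8]^3 .
\end{equation}

Let $\tau_n=0$. After a similarity transformation, the half-disc in (i) becomes the part $\{x_2\le0,\ x_3=0\}$ of the unit ball. On the rest of this ball,
\[
B_0(x)=6\Re\sqrt{x_2+ix_3}+x_1^2+x_2^2-2x_3^2
\]
is harmonic and of class $H^1$. Since $\Re\sqrt{x_2+ix_3}\ge x_3^2/2$ there, we have $|x|^2\le B_0\le7|x|^{1/2}$. By \eqref{eq:carleson} and the maximum principle, $\phi\le Cm_QB_0^A$. The point defining $m_{Q'}$ has $|x|\le C\delta$, and its position depends only on $\delta$. So \eqref{eq:stab} gives the first estimate in \eqref{eq:child}.

Let $\tau_n=1$. With $y_j=\frac12+j\delta$, use the cylindrical coordinates $s=10(\xi_1^2+\xi_3^2)^{1/2}$ and $z=10(\xi_2-y_j)$. By (ii), $\phi$ is a solution in the shell $\{30\delta<s<1,\ |z|<2\}$. By Harnack's inequality, $\phi\ge cm_Q$ on its outer face $s=1$. The function
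\[
B_1=(1-z^2)\log\frac s{30\delta}+\frac{s^2}2\Big(\log\frac s{30\delta}-1\Big)
\]
is harmonic in the shell. It is non-positive on the faces $s=30\delta$ and $|z|=2$, and at most $2\log(1/\delta)$ on $s=1$. Hence $\phi\ge cm_QB_1^A/\log(1/\delta)$. At $s=60\delta$, $z=0$ we have $B_1\ge\frac12$, so \eqref{eq:stab} gives
\[
\phi(0,y_j,6\delta)\ge c\,m_Q/\log(1/\delta).
\]
A Harnack chain of bounded length in $\{\xi_3>0\}$ joins this point to $(X(c_j),r)$. This proves \eqref{eq:child}.

We have $N\delta\asymp\delta^{1-\nu}$ with $1-\nu>\kappa'$, and $N\asymp\delta^{-\nu}$ with $\nu>\kappa$. By \eqref{eq:child} we can therefore fix $\delta$, and then an arbitrarily small $\eta$, such that for all $\tau$ and $n$
\begin{equation}\label{eq:faces}
S_{n+1}<r^{\kappa'}S_n\ \text{ if }\tau_n=0,\qquad S_{n+1}>r^{-\kappa}S_n\ \text{ if }\tau_n=1 .
\end{equation}

\emph{Step 4: Choice of $\tau$.} Each $S_n$ depends on all entries of $\tau$. We therefore choose them simultaneously, by an argument of Poincar\'e--Miranda type.

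Pull $\Phi$ back by $\Xi$. The result solves a uniformly elliptic problem on $Z$ whose Dirichlet part and data do not depend on $\tau$. If a sequence of parameters converges entrywise, the coefficients converge boundedly almost everywhere. The solutions then converge in $H^1(Z)$ and, by the H\"older estimates, locally uniformly. Hence each $S_n$ is continuous on the compact convex set $[0,1]^{\mathbb N_0}$.

Put $J_n=J(n\log\frac1r)$. By \eqref{eq:J}, $r^{\kappa'}\le J_{n+1}/J_n\le r^{-\kappa}$. Consider the map that sends $\tau$ to the sequence of projections onto $[0,1]$ of
\[
\tau_n+\frac{J_{n+1}}{J_n}-\frac{S_{n+1}(\tau)}{S_n(\tau)} .
\]
It has a fixed point by the Schauder--Tychonoff theorem. By \eqref{eq:faces}, no entry of a fixed point equals $0$ or $1$. So the two quotients agree for every $n$. We fix this $\tau$ and obtain $S_n=(S_0/J_0)J_n$.

It remains to prove
\begin{equation}\label{eq:sum}
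I(r^n)\asymp S_0+\dots+S_n .
\end{equation}
Indeed, \eqref{eq:goal} then follows from \eqref{eq:J} and the monotonicity of $I$.

\emph{Step 5: Lower bound in \eqref{eq:sum}.} For $Q\in\calQ_i$ consider, in the normalized coordinates of Step 3, the cube $[4,5]\times[-2,-1]\times[0,1]$. The function $\phi$ vanishes on its bottom and, by Harnack's inequality, is at least $cm_Q$ on its top. The corresponding subset of $\Omega$ therefore carries a Dirichlet integral of at least $cr^im_Q^2$. It lies within distance $Cr^i$ of $\Lambda$, and these subsets are disjoint for distinct cells of all generations. Since
\[
I(r^n)=\int_\Omega\frac{|\nabla\Phi|^2}{\max\{r^n,\dist(\xi,\Lambda)\}}\dd\xi,
\]
summing over $i\le n$ gives the lower bound.

\emph{Step 6: Upper bound in \eqref{eq:sum}.} For $p\in\Lambda$ put $M(p,s)=\sup_{\Omega\cap B(p,s)}\Phi$. Apply Caccioppoli's inequality around the points of a maximal $s$-separated subset of the Lipschitz curve $\Lambda$. This gives $E(s)\le C\int_\Lambda M(p,4s)^2\dd p$ for $s\le\frac14$, where $\mathrm dp$ is arc length. Hence
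\begin{equation}\label{eq:double}
I(r^n)\le C+C\int_\Lambda\int_{r^n}^1M(p,s)^2\frac{\mathrm ds}{s^2}\dd p .
\end{equation}
We identify $\Lambda$ with $\partial D_0$ through $\Xi$, and call $c_Q+r^i[-3,3]^2$ the \emph{core} of $Q\in\calQ_i$. The cores are nested, and the part of $\Lambda$ in the core of $Q$ has length at most $Cr^i$. On this part, $M(p,r^i)\le Cm_Q$ by \eqref{eq:carleson}. So the pairs $(p,s)$ with $p$ in the core of $Q$ and $r^{i+1}\le s\le r^i$ contribute at most $Cm_Q^2$ to \eqref{eq:double}.

Now let $p$ lie in the core of $Q$, but not in the core of any child. We show that these points, together with all $s\le r^i$, also contribute at most $Cm_Q^2$. The double integral is scale invariant, so we normalize $Q$. Within distance $r$ of $p$ we then have
\[
g=g_0,\qquad k=\text{const}+\tau_ik_0+\tfrac\delta4\big(y-g_0(t)\big)_+ .
\]
The graph of $g_0$ consists of segments of slope $\pm2$ and of horizontal segments at heights in $\delta\mathbb Z$. The function $k_0$ is locally affine off finitely many segments. These are vertical, of slope $\pm\frac12$, or horizontal at heights outside $\delta\mathbb Z$, so they meet the graph in finitely many points. Let $\Delta(p)$ be the distance from $p$ to the set formed by these points and the corners of the graph.

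Within distance $c\Delta(p)$ of $p$, both $g_0$ and $k_0$ are affine. There, $k$ is the maximum of two distinct affine functions that agree on the rim. The domain lies on the side of the bottom into which $\mathbf e$ points. After decreasing $c$, it therefore coincides in $B(p,c\Delta(p))$ with a convex dihedral wedge, whose faces are wall and outlet. There are finitely many affine pieces, and $\tau_i$ ranges over a compact set. So all these wedges have opening at most some $\Theta_0<\pi$.

Fix $\lambda$ with $\frac12<\lambda<\min\{1,\frac\pi{2\Theta_0}\}$, and reflect $\Phi$ evenly across the wall. Use cylindrical coordinates $(\varrho,\vartheta,z)$ about the edge, centred at $p$, with $\vartheta=0$ on the wall, and rescale the ball to radius one. Comparison with the harmonic function $C\varrho^\lambda\cos\lambda\vartheta+z^2-\varrho^2/2$ gives
\[
M(p,s)\le C\big(s/\Delta(p)\big)^\lambda M(p,c\Delta(p))\qquad\text{for }s\le c\Delta(p).
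\]
Solutions of the mixed problem with zero data satisfy a scale-invariant H\"older estimate up to the boundary \cite[Thm.~3.1]{TOB}. With \eqref{eq:carleson} and $\Phi(p)=0$, this gives $M(p,s)\le Cs^\varepsilon m_Q$ for $s\le1$ and some $\varepsilon\in(0,\frac12)$. The two bounds yield
\[
\int_0^1M(p,s)^2\frac{\mathrm ds}{s^2}\le Cm_Q^2\,\Delta(p)^{2\varepsilon-1},
\]
and the right side is integrable in $p$. This proves the claim.

Outside the core of $Q_0$ the rim is polygonal, and $k=\frac\delta4\psi_+$ near it. The same argument shows that this part contributes a constant. Every other pair $(p,s)$ in \eqref{eq:double} has been assigned to a cell of generation at most $n$. Summation proves \eqref{eq:sum}.
\end{proof}

\subsection{Classification and regularity of the input}
\begin{thm}[Possible resistances]\label{thm:main}
Let $d\in\{2,3\}$ and $F:[1,\infty)\to(0,\infty)$. The following are equivalent.
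\begin{enumerate}[(a)]
\item There are an admissible geometry in $\R^d$ and $u\in\calU$ with $u\cdot\n\ne0$ such that $R_u\asymp F$ on $[1,\infty)$, for one, and then for every, choice of $\mu,\rho,b$ as in \eqref{eq:oseen}.
\item $F$ satisfies \eqref{eq:class}, with some $\gamma<\frac34$ if $d=2$ and some $\gamma<1$ if $d=3$.
\end{enumerate}
\end{thm}
\begin{proof}
By Theorem~\ref{thm:formula}(b), $R_u(\omega)\asymp\omega W(\omega^{-1/2})$, and $W$ does not depend on $\mu,\rho,b$. If (a) holds, the monotonicity of $W(\ell)/\ell$ gives the lower bound in \eqref{eq:class}. Lemma~\ref{lem:decay} gives the upper bound with $\gamma=1-\beta/2<\gamma_d$. The converse follows from Lemma~\ref{lem:target} and Propositions~\ref{prop:plane} and~\ref{prop:space}.
\end{proof}

We return to \eqref{eq:oseen}, with $u_v\in L^2(\R;\calU)$ and $u_\sigma\in L^2(\R;H^{-1/2}(\Go;\R^d))$. As in \cite{RS}, $H^{-1/2}(\Go;\R^d)$ is the dual of the space of outlet traces of $V$. By a \emph{flow of finite enstrophy} we mean $v\in L^2(\R;V)$ with $\gi v=u_v$ and
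\[
\rho\tfrac{\mathrm d}{\mathrm dt}\langle v,\zeta\rangle+a(v,\zeta)=u_\sigma(\zeta|_{\Go})\quad\text{in }\mathcal D'(\R)\qquad\forall\,\zeta\in V_0 .
\]
If the inputs vanish for $t<0$, then $\|v(t)\|$ is non-increasing and square integrable on $(-\infty,0)$. The flow then starts from rest.

\begin{cor}[Optimal time regularity]\label{cor:time}
Put $\alpha_2=\frac38$ and $\alpha_d=\frac12$ for $d\ge3$.
\begin{enumerate}[(a)]
\item For each admissible geometry in $\R^d$ there is $\alpha<\alpha_d$ such that all $u_v\in H^\alpha(\R;\calU)$ and all square integrable $u_\sigma$ produce a unique flow of finite enstrophy.
\item Let $d\in\{2,3\}$ and $\alpha\ge0$. Then $\frac14\le\alpha<\alpha_d$ holds if, and only if, there are an admissible geometry and $u\in\calU$ with $u\cdot\n\ne0$ such that
\[
\{f\in L^2(\R):\ u_v=fu,\ u_\sigma=0\text{ produce a flow of finite enstrophy}\}=H^\alpha(\R).
\]
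\end{enumerate}
\end{cor}
\begin{proof}
Take the Fourier transform in time. A function $v\in L^2(\R;V)$ is a solution exactly if, for almost every $\omega$, $\hat v(\omega)$ solves \eqref{eq:freq} with trace $\hat u_v(\omega)$ and right-hand side $\hat u_\sigma(\omega)$. This problem has a unique solution. By Theorem~\ref{thm:formula}(a) and coercivity,
\[
\|\nabla\hat v(\omega)\|\le C(1+|\omega|)^{\frac12-\frac\beta4}\|\hat u_v(\omega)\|_\calU+C\|\hat u_\sigma(\omega)\|_{H^{-1/2}}.
\]
Plancherel's theorem proves (a) with $\alpha=\frac12-\frac\beta4$.

The set in (b) consists of those $f\in L^2(\R)$ with $\int R_u|\hat f|^2<\infty$. It equals $H^\alpha(\R)$ exactly if $R_u(\omega)\asymp\omega^{2\alpha}$ for $\omega\ge1$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
The obstruction is present on bounded time intervals and for continuous inputs. Let $d\in\{2,3\}$ and $0<\alpha'<\alpha_d$. Take a geometry from (b) with $\alpha>\alpha'$, and a function $f\notin H^\alpha(\R)$ that is H\"older continuous of order $\alpha'$ and supported in $(0,1)$. For the inflow $fu$ and $u_\sigma=0$, no weak solution in $L^2(0,2;V)$ starts from rest. Otherwise the free dynamics would continue it to a flow of finite enstrophy on $\R$.
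\end{rem}

\section{Conclusion}
For admissible geometries and inflow profiles with a normal component, we have estimated the resistance of the Oseen port from both sides by a weighted energy of the potential flow. In dimensions two and three we have identified, up to constants, all functions that occur. If one asks for weak solutions of finite enstrophy, the two time derivatives assumed in \cite{RS} can be lowered to $3/8$ of a derivative in the plane and to $1/2$ in space. No smaller order works for all admissible geometries.

\end{document}
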